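# Optimal seeding of threshold cascades on random graphs of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing the cheapest set of nodes that triggers a complete cascade in the Linear Threshold model is intractable in the worst case, yet message-passing heuristics perform very well on random networks. Here we solve the problem on random graphs in the limit of large size followed by large mean degree $d$. We assume that degrees are comparable to $d$, that the cost of a seed is proportional to its degree, and that the relative thresholds are drawn independently from a distribution with a single mean-field bottleneck. We determine, with its exact constant, the saving of the optimum over the mean-field cost. It is of order $d^{-1/3}$ for equal relative thresholds and $d^{-2/5}$ for a smooth interior bottleneck. Two rounds of message passing attain it asymptotically. If the thresholds also have a bounded density, every nearly optimal seed set agrees on almost all nodes with one explicit set. For equal relative thresholds we also obtain the saving for every fixed time horizon $T\ge2$, and the discontinuous cost–activation curve near the transition. Finally, on random graphs of any bounded degrees, a horizon $T$ raises the optimal seed density by at most $O(1/\log T)$.

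## I. Introduction

In many social and economic systems an agent changes state only when a sufficient share of its contacts has done so. The cascades generated by this rule are cooperative: one seed achieves almost nothing, while a well-placed group can convert the whole system. To control such a process one has to find that group among exponentially many candidates, and the guarantees available for greedy methods do not apply.

Altarelli, Braunstein, Dall'Asta and Zecchina [1] attacked this problem with the cavity method. They truncated the dynamics at a time $T$ and derived a Max-Sum algorithm for the activation times. In their experiments it outperformed greedy methods and simulated annealing, and they expected it to be nearly optimal on locally tree-like graphs. Their work raises three questions. What is the true optimum on a random network? Can an efficient algorithm reach it? How much is lost by the truncation in time?

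We answer these questions for random graphs of large degree, under the assumptions of Section II. The simplest case is a random $d$-regular graph with threshold $\alpha d$, where $0<\alpha<1$. As $N\to\infty$ and then $d\to\infty$, the least fraction of seeds that activates all $N$ nodes within $T\geq 2$ steps is

$$
\alpha-(1+o(1))\left(\frac{3\gamma_T\,\varphi(\Phi^{-1}(\alpha))^2}{d}\right)^{1/3},
\qquad \gamma_2=\frac13,\quad \gamma_{T+1}=\frac1{3-2\sqrt{\gamma_T}},\quad\gamma_\infty=1. \tag{1}
$$

Here $\varphi$ and $\Phi$ are the standard Gaussian density and distribution function. Random seeding already achieves the first term. The second term is the gain from optimization, and a local algorithm captures all of it asymptotically.

The reason is that the fate of the cascade is decided by a small set of nodes, those that must activate while it is closest to stalling. The seeds should be biased towards the neighbors of these nodes. Because the set is small, it induces a Gaussian field on the rest of the graph *however it is chosen*. The best bias is then obtained by thresholding this field.

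Section II reviews earlier work and defines the model. Section III derives a bound valid for all seed sets and an algorithm that matches it. The theorems are stated and proved in Section IV, with three technical arguments left to the appendices.

## II. The Seeding Problem

### A. Related Work

The threshold model is due to Granovetter [2], and its version with fractional thresholds on random graphs to Watts [3]. Kempe, Kleinberg and Tardos [4] showed that averaging over uniformly distributed thresholds makes the spread submodular. For given thresholds, the smallest seed set that activates the graph is hard even to approximate [5].

On $d$-regular graphs with integer threshold $\theta$, a seed density $\theta/(d+1)$ always suffices [6]. Worst-case bounds for degree-proportional thresholds are studied in [7]. For a fixed threshold and large degree, Refs. [8, 9] study expanders and determine the order of the optimum on Erdős–Rényi graphs. Guggiola and Semerjian [10] refined the cavity analysis of [1] on random regular graphs. They also conjectured that the limits of large size and large time commute.

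Zehmakan [11] used spectral methods for the *reversible* model with threshold $\alpha d$, where the critical density on random regular graphs is $\alpha+O(d^{-1/2})$. The larger correction in (1) is thus an effect of irreversibility. Refs. [12, 13] use linear programming to optimize over strategies that see only the types of the nodes. Our lower bounds apply to all seed sets, including those chosen with full knowledge of the edges.

Several ideas used below have precedents. Computing the first correction at large degree follows the program of Dembo, Montanari and Sen for graph cuts [14]. The constraints at the bottleneck resemble a binary perceptron with large margin, for which efficient algorithms asymptotically reach capacity [15]. Activation orders are a standard tool [6], and Como, Durand and Fagnani [16] show that sorting by threshold is optimal for linear incentives on the complete graph. Section III C uses a quadratic analogue of that fact.

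### B. The Linear Threshold model on random graphs

Let $G=(V,E)$ have $N$ nodes. Node $i$ has neighborhood $\partial i$, degree $k_i$ and threshold $\theta_i$. The seeds $S\subseteq V$ are active at time $0$. A node is active at time $t+1$ if it was active at time $t$, or if at least $\theta_i$ of its neighbors were. We call $S$ *contagious* if all nodes eventually activate. The cost of $S$ is its volume

$$
\operatorname{vol}S=\frac1L\sum_{i\in S}k_i,\qquad L=\sum_{i\in V}k_i .
$$

On regular graphs this is the seed density. A cost growing linearly with degree was also used for the social network in [1]. Let $\rho_T(G)$ be the least cost of activating all nodes by time $T$, and $\rho_\infty(G)$ the least cost of a contagious set.

The ensemble depends on a large integer $d$.

* The degrees are i.i.d., up to a parity correction. The rescaled degrees $\kappa_i=k_i/d$ lie in a fixed compact subset of $(0,\infty)$. As $d\to\infty$, their law converges to that of a variable $\kappa$ with $\mathbb E\kappa=1$. Regular graphs have $\kappa=1$.
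* Each node has an independent uniform label $U_i\in[0,1]$ and threshold $\theta_i=Q(U_i)k_i$. The fixed quantile function $Q:[0,1]\to[0,1)$ is nondecreasing and right-continuous.
* Given these data, $G$ is a uniformly random simple graph with the prescribed degrees.

"With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $d$. A random error is $o(x_d)$ if, for every $\varepsilon>0$ and every sufficiently large fixed $d$, it is at most $\varepsilon x_d$ in absolute value w.h.p. We omit errors that vanish as $N\to\infty$ at fixed $d$. Examples are the volume of one node and $\sup_u|\operatorname{vol}\{i:U_i<u\}-u|$.

We use three standard facts about bounded degrees [17, 18]. A uniform pairing of half-edges is simple with probability bounded away from zero. Averages of bounded local functions on $G$ converge in probability to their expectations on the limiting tree. The number of cycles of any bounded length is $o(N)$ w.h.p.

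### C. The mean-field bottleneck

Suppose that nodes activate in the order of their labels, and that each node sees the global active volume. A seed volume $\rho$ can then activate label $u$ only if $\rho+u\ge Q(u)$. This suggests the definitions

$$
\rho_*=\max_{u}\,[Q(u)-u],\qquad g(u)=\rho_*+u-Q(u)\ge0 .
$$

Except in Section IV D, we always assume that there is a single bottleneck.

**Assumption (B).** We have $\rho_*>0$, and there are $u_*\in[0,1)$, $m\ge1$ and $c,C>0$ such that
$$
g(u)\ge c|u-u_*|^m\ \text{ for all }u,\qquad g(u)\le C(u-u_*)^m\ \text{ for }u\ge u_* .
$$

Let $Z$ be a standard Gaussian and $U$ a uniform label, with $\kappa,U,Z$ independent. For $s\in[0,1]$, define $z(s)\in[-\infty,\infty]$ and $J(s)$ by

$$
\mathbb E\big[\kappa\,\mathbf 1\{Z>z(s)\sqrt\kappa\}\big]=s,\qquad J(s)=\mathbb E\big[\sqrt\kappa\,\varphi(z(s)\sqrt\kappa)\big].
$$

Maximizing $(\sqrt\kappa Z-z\kappa)\chi$ pointwise shows that every $\{0,1\}$-valued variable $\chi$ satisfies

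$$
\mathbb E[\sqrt\kappa Z\chi]\le J(s),\qquad s=\mathbb E[\kappa\chi], \tag{2}
$$

with equality only for $\chi=\mathbf 1\{Z>z(s)\sqrt\kappa\}$. The function $J$ is continuous and vanishes at $0$ and $1$. It is strictly concave, because $J'=z$.

A *profile* $s:[0,1]\to[0,1]$ gives the share of volume seeded at each label. It is *admissible* if

$$
\int_0^1s=\rho_*,\qquad \int_u^1s\ge Q(u)-u\quad\text{for all }u. \tag{3}
$$

Admissible profiles vanish almost everywhere on $[0,u_*]$. For $Q(1)<\nu<1$, the profile $s^\circ=\nu\mathbf 1_{[1-\rho_*/\nu,\,1]}$ is admissible, since

$$
\int_u^1s^\circ-[Q(u)-u]\ge\min\{g(u),\,\nu-Q(1)\}. \tag{4}
$$

Define

$$
I=\max_{s\text{ admissible}}\int_0^1J(s(u))\,du>0 . \tag{5}
$$

By weak compactness and strict concavity there is a unique maximizer $s_*$. It is nondecreasing, because increasing rearrangement preserves admissibility and the objective. We write $\chi_*=\mathbf 1\{Z>z(s_*(U))\sqrt\kappa\}$.

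Finally, define $\delta_d>0$ by

$$
D(\delta_d)=\frac{I^2}{d},\qquad\text{where}\quad D(\delta)=\int_0^1(\delta-g(u))_+^2\,du . \tag{6}
$$

Assumption (B) gives $D(\delta)\asymp\delta^{2+1/m}$ for small $\delta$. Hence $\delta_d\asymp d^{-m/(2m+1)}$, and $d\delta_d^2$ grows as a power of $d$. We shall prove that $\delta_d$ is the optimal saving.

## III. The Local-Field Approach

### A. Gaussian behavior of the local fields

For $v,w\in\mathbb R^V$ put $\langle v,w\rangle=L^{-1}\sum_ik_iv_iw_i$, with associated norm $\|w\|$. Write $\bar w=\langle w,1\rangle$ and $\sigma(w)=\sqrt d\,\|w\|$. The *local field* generated by $w$ is

$$
h_i(w)=\sum_{j\in\partial i}(w_j-\bar w).
$$

For $P\subseteq V$, exchanging the order of summation gives

$$
h(w;P):=\frac1N\sum_{i\in P}h_i(w)=\frac1N\sum_jw_j\big(|\partial j\cap P|-k_j\operatorname{vol}P\big). \tag{7}
$$

Fix $\eta=1/(2m+4)\le1/6$. We call $w$ *sparse* if $\max_i|w_i|\le d^{-\eta}$, $\operatorname{vol}(\operatorname{supp}w)\le d^{-\eta}$ and $\sigma(w)\le2$.

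**Lemma 1.** *W.h.p. the following hold uniformly over all sparse $w$.*

*(a) The empirical law of $(\kappa_i,U_i,h_i(w))$ is within Wasserstein-1 distance $o(1)$ of the law of $(\kappa,U,\sigma(w)\sqrt\kappa Z)$.*

*(b) For all sets $R_1\subseteq\dots\subseteq R_d$ with $\operatorname{vol}R_d\le d^{-\eta}$ and all maps $\ell:\operatorname{supp}w\to\{1,\dots,d\}$,*
$$
\frac1N\sum_jw_j\big(|\partial j\cap R_{\ell(j)}|-k_j\operatorname{vol}R_{\ell(j)}\big)=o(1).
$$

*(c) If a set $S$ is chosen in advance from the degrees and labels alone, then $h(w;S)=o(1)$.*

The proof is in Appendix A. The uniformity allows $w$ to depend on the graph and on the trajectory. Part (a) implies

$$
\frac1N\sum_i|h_i(w)|\le\sigma(w)+o(1),\qquad h(w;\{U_i<u_*\})=o(1),\qquad h(w;P)=o(1)\ \text{ if }\operatorname{vol}P=o(1). \tag{8}
$$

**Lemma 2.** *For large $d$, w.h.p., for every $P\subseteq V$ the nodes $j$ with $|\partial j\cap P|\ge k_j(\operatorname{vol}P+d^{-1/5})$ have total volume at most $d^{-1/2}$.*

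*Proof.* Otherwise choose a set $B$ of such nodes with $d^{-1/2}\le\operatorname{vol}B\le2d^{-1/2}$. The vector $w=\mathbf 1_B/\sqrt{d\operatorname{vol}B}$ is sparse. By (7), $h(w;P)\ge(1-o(1))\,d^{1/4-1/5}$, which contradicts (8). ∎

### B. Mapping of a trajectory on a linear inequality

Let $S$ have cost $\rho$. List the non-seeds that it activates in order of activation time, breaking ties arbitrarily. Let $a_i$ be the volume of the nodes preceding $i$ in this list, and put

$$
P(a)=S\cup\{i:a_i<a\}.
$$

Then $\operatorname{vol}P(a)\le\rho+a$, with equality until the list is exhausted. A listed node $i$ has at least $\theta_i$ neighbors in $P(a)$ whenever $a\ge a_i$. Lemma 2 therefore gives, for every $a$,

$$
\operatorname{vol}\{i:\ a_i\le a,\ Q(U_i)\ge\rho+a+2d^{-1/5}\}\le d^{-1/2}. \tag{9}
$$

**Lemma 3.** *Let $\rho=\rho_*+o(1)$, and suppose that $S$ is contagious or that $Q$ is constant. The following hold uniformly over $S$ and sparse $w$.*

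*(a) If $u_0=u_*+o(1)$, then $h(w;P(u_0))=h(w;S)+o(1)$.*

*(b) $h(w;S)\le I\sigma(w)+o(1)$.*

*(c) If $S$ is contagious, $\sigma(w)\to1$ and $h(w;S)\to I$, then the empirical law of $(\kappa_i,U_i,h_i(w),\mathbf 1_S(i))$ converges to the law of $(\kappa,U,\sqrt\kappa Z,\chi_*)$.*

*Proof.* Suppose first that $S$ is contagious. Fix $u$ and let $a=(Q(u)-\rho-2d^{-1/5})_+$. Then $\operatorname{vol}P(a)\ge Q(u)-o(1)$. By (9), the non-seeds in $P(a)$ with label at least $u$ have volume $o(1)$. Hence

$$
\operatorname{vol}(S\cap\{U_i\ge u\})\ge Q(u)-u-o(1). \tag{10}
$$

Take $u=u_*$, so that $a=u_*+o(1)$. By (10), the seeds with label below $u_*$ have volume $o(1)$. The set $P(a)\setminus S$ has volume $u_*+o(1)$, and almost all of it has labels below $u_*$. It therefore differs from $\{U_i<u_*\}$ by volume $o(1)$, and so does $P(u_0)\setminus S$. Now (a) follows from (8).

For (b) and (c), consider any sequence of instances satisfying Lemma 1, with $d\to\infty$. Along a subsequence, $\sigma(w)\to\sigma$ and the empirical law converges to that of $(\kappa,U,\sigma\sqrt\kappa Z,\chi)$ for some $\chi\in\{0,1\}$. The fields are uniformly integrable, so $h(w;S)\to\sigma\,\mathbb E[\sqrt\kappa Z\chi]$. By (10), the profile $s(u)=\mathbb E[\kappa\chi\mid U=u]$ is admissible. Applying (2) conditionally on $U$ gives

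$$
\mathbb E[\sqrt\kappa Z\chi]\le\int_0^1J(s(u))\,du\le I .
$$

Equality forces $s=s_*$ and $\chi=\chi_*$. This proves (b) and (c).

If $Q\equiv\alpha$, then $u_*=0$ and (a) is immediate from (8). The constant profile $\alpha$ is admissible, so $I=J(\alpha)$ by Jensen's inequality. Part (b) then follows from (2) without conditioning. ∎

**Lemma 4.** *Let $S$ be as in Lemma 3, and let $u_*\in[u_0,u_1]\subseteq[0,1]$ with $u_1-u_0=o(d^{-\eta})$. Let $v\ge0$ satisfy $\max_i v_i\le d^{-\eta}$ and $\operatorname{vol}(\operatorname{supp}v)\le d^{-\eta}$. Suppose that each $i\in\operatorname{supp}v$ has at least $\theta_i$ neighbors in $P(\tau_i)$, where $\tau_i\in[u_0,u_1]$. Put $y_i=Q(U_i)-\rho-\tau_i$ and $X=\sigma(v)$. Then*

$$
d\langle v,y\rangle\le h(v;S)+o(1+X)\le IX+o(1+X). \tag{11}
$$

The number $y_i$ is the *deficit* of node $i$: the excess of its relative threshold over the active volume available to it.

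*Proof.* The vector $w=v/\max(1,X)$ is sparse. Put $R_\ell=P(\min\{u_0+\ell/d,u_1\})\setminus P(u_0)$. Let $\ell(i)\ge1$ be the least index with $u_0+\ell(i)/d\ge\tau_i$. For $i\in\operatorname{supp}v$,

$$
k_i(y_i-2/d)\le\big(|\partial i\cap P(u_0)|-k_i\operatorname{vol}P(u_0)\big)+\big(|\partial i\cap R_{\ell(i)}|-k_i\operatorname{vol}R_{\ell(i)}\big).
$$

Multiply by $w_i/N$ and sum. By (7) and Lemmas 1(b) and 3(a), the right side becomes $h(w;S)+o(1)$, which is bounded. Since $L/N=(1+o(1))d$ and $\bar w=o(1)$, we get $d\langle w,y\rangle\le h(w;S)+o(1)$. Apply Lemma 3(b) and multiply by $\max(1,X)$. ∎

### C. Optimization over the activation order

We next show that no activation order has smaller deficits, in a quadratic sense, than the order of increasing labels. Let $S$ be contagious with cost $\rho=\rho_*-\delta$, where $0<\delta\le2\delta_d$. Put

$$
b(u)=(\delta-g(u))_+,\qquad \omega=(2\delta_d/c)^{1/m},\qquad [u_0,u_1]=[u_*-\omega,u_*+\omega]\cap[0,1].
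$$

Then $b$ is supported in $[u_0,u_1]$ and $\omega=o(d^{-\eta})$. Also $u_1<1-\rho$ for large $d$, since $\rho_*+u_*=Q(u_*)<1$. Introduce

$$
f(y)=\min\{y_+,\delta\},\qquad H(y)=2\int_0^yf=2yf(y)-f(y)^2,\qquad \Psi(u)=\int_0^ub .
$$

Note that $b(u)=f(Q(u)-\rho-u)$. For $u,\tau\in[0,1]$ we have

$$
H(Q(u)-\rho-\tau)+2\Psi(\tau)=\Gamma(u)+\Delta(u,\tau), \tag{12}
$$

where $\Gamma(u)=b(u)^2+2\Psi(u)$ and

$$
\Delta(u,\tau)=2\int_u^\tau\big[f(Q(r)-\rho-r)-f(Q(u)-\rho-r)\big]\,dr .
$$

Indeed, the two sides of (12) agree at $\tau=u$ and have the same derivative in $\tau$ almost everywhere. Monotonicity of $Q$ and $f$ gives $\Delta\ge0$. Thus $\Gamma(u)$ is the minimum over $\tau$ of the left side of (12), and so $\Gamma$ is nondecreasing.

Let $Y=\{i:a_i<u_1\}$. For $i\in Y$ set

$$
\tau_i=\max\{a_i,u_0\},\qquad y_i=Q(U_i)-\rho-\tau_i,\qquad v_i=f(y_i),\qquad \Delta_i=\Delta(U_i,\tau_i).
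$$

Set $v_i=\Delta_i=0$ outside $Y$.

**Proposition 5.** *With $X=\sigma(v)$, uniformly over such $S$,*

$$
dD(\delta)+d\langle\Delta,1\rangle+X^2\le2h(v;S)+o(1+X)\le2IX+o(1+X). \tag{13}
$$

*Proof.* If $v_i>0$ and $a_i<u_0$, then $Q(U_i)>\rho+u_0$. Applying (9) with $a=u_0-2d^{-1/5}$ gives
$$
\operatorname{vol}(\operatorname{supp}v)\le2\omega+2d^{-1/5}+d^{-1/2}=o(d^{-\eta}).
$$
Hence Lemma 4 applies.

Sum (12) at $(U_i,\tau_i)$ over $Y$, with weights $k_i/L$. Since $\Psi$ vanishes on $[0,u_0]$, we have $\Psi(\tau_i)=\Psi(a_i)$, and these terms sum to $\int_0^{u_1}\Psi$. Since $Y$ has volume $u_1$ and $\Gamma$ is nondecreasing, the terms $\Gamma(U_i)$ sum to at least $\int_0^{u_1}\Gamma$. The integrals of $\Psi$ cancel, leaving

$$
2\langle v,y\rangle-\|v\|^2\ge D(\delta)+\langle\Delta,1\rangle .
$$

Multiply by $d$ and use (11). ∎

### D. Derivation of the message-passing algorithm

The equality case of Lemma 3 suggests seeding the nodes with the largest fields. We smooth this rule and give it a small margin. Fix $\varepsilon>0$.

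Mix $s_*$ with a small amount of $s^\circ$. Set the result to zero on $[0,u_*+\zeta]$ for a small $\zeta>0$, and rescale it to have integral $\rho_*$. By (4) and continuity of $J$, this gives a profile $s$, independent of $d$, with $\sup s<1$ and

$$
\int_0^1J(s)>(1-\varepsilon)I,\qquad \inf_{u>u_*+\zeta}\Big[u+\int_u^1s-Q(u)\Big]>0. \tag{14}
$$

For $\xi>0$ define the seeding probability

$$
p(\kappa,u,h)=\Phi\!\left(\frac{h-\kappa\,z(s(u))\sqrt{1+\xi^2}}{\xi\sqrt\kappa}\right).
$$

It vanishes for $u\le u_*+\zeta$, and its first two derivatives in $h$ are bounded. Gaussian integration gives

$$
\mathbb E[\kappa\,p(\kappa,u,\sqrt\kappa Z)]=s(u),\qquad
I':=\mathbb E[\kappa\,\partial_hp(\kappa,U,\sqrt\kappa Z)]=\frac{\int_0^1J(s)}{\sqrt{1+\xi^2}} . \tag{15}
$$

Fix $\xi$ so small that $I'\ge(1-\varepsilon)I$.

A *schedule* consists of a saving $\delta\asymp\delta_d$, a last target label $\bar u\le1$, and a function $0\le\tau(u)\le u$. A node with label $u$ will rely only on seeds and on labels below $\tau(u)$. We require that either $\tau(u)\equiv u$ or $\sup\tau=o(1)$. We also require that the planned deficit

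$$
b(u)=\big(Q(u)-\rho_*+\delta-\tau(u)\big)_+\mathbf 1\{u\le\bar u\}
$$

is at most $\delta$, has support of length $o(1)$, and satisfies $d\int b^2=I^2$. The algorithm has two rounds.

1. Each node $j$ sends $\mu_j=(b(U_j)-\int b)/I$ to its neighbors. Node $i$ joins $S_0$ with probability $p(\kappa_i,U_i,\beta+\sum_{j\in\partial i}\mu_j)$. The constant $\beta$, fixed below, does not depend on the instance.
2. Each node sends its label and whether it belongs to $S_0$. A node $j$ with $U_j\le\bar u$ joins $S_1$ if fewer than $\theta_j$ of its neighbors lie in $S_0\cup\{i:U_i<\tau(U_j)\}$.

The output is $S_0\cup S_1$, computed in $O(|E|)$ operations. By induction on the labels, it always activates every node with label at most $\bar u$.

**Proposition 6.** *For every schedule, $\beta$ can be chosen so that $\operatorname{vol}S_0=\rho_*-(1-3\varepsilon)\delta+o(\delta)$ and $\operatorname{vol}S_1=o(\delta)$.*

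*Proof.* It suffices to compute expectations on the limiting tree. Condition on the degree of a node $j$ and on its label $u$. The branches at its neighbors are i.i.d. Each neighbor $i$ has a size-biased degree and an independent uniform label. It receives $\mu_j+h'$, where $h'$ is a sum of $k_i-1$ independent centered messages. Each message is $O(\delta)$ and has variance $(1+o(1))/d$. Thus, given $k_i$, the variable $h'$ is asymptotically Gaussian with variance $\kappa_i$.

Put $\rho_0=\rho_*-(1-3\varepsilon)\delta$. The function $\beta\mapsto\mathbb E\,p(\kappa_i,U_i,\beta+h')$ is continuous and increasing. By (15), it converges to a strictly increasing function with value $\rho_*$ at zero. We can therefore choose $\beta=o(1)$ at which it equals $\rho_0$ exactly. Expanding in $\mu_j$, and using (15) and $\int b=o(\delta)$, gives

$$
\mathbb P(i\in S_0\mid U_j=u)=\rho_0+\frac{I'}{I}\,b(u)+o(\delta), \tag{16}
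$$

uniformly in $u$. Averaging over $u$ gives the claim about $\operatorname{vol}S_0$.

Let $u\le\bar u$, and let $\pi(u)$ be the probability that $i\in S_0$ or $U_i<\tau(u)$. If $\tau(u)\le u_*+\zeta$, these two events are disjoint, and (16) gives

$$
\pi(u)\ge\tau(u)+\rho_0+b(u)-\varepsilon\delta-o(\delta)\ge Q(u)+\varepsilon\delta .
$$

Otherwise $\tau(u)=u>u_*+\zeta$, and $\pi(u)=u+\int_u^1s+o(1)$ uniformly in $u$. The same lower bound then follows from (14). By Hoeffding's inequality,
$$
\mathbb P(j\in S_1\mid k_j,U_j)\le e^{-2k_j\varepsilon^2\delta^2}.
$$
This is $o(\delta)$, because $d\delta^2$ grows as a power of $d$. ∎

## IV. Results

### A. The minimum cost of a complete cascade

**Theorem 1.** *In the ensemble of Section II B, under Assumption (B),*

$$
\rho_\infty(G)=\rho_*-(1+o(1))\,\delta_d ,
$$

*where $\delta_d$ is defined by (5) and (6). Moreover, for every $\varepsilon>0$ and all sufficiently large $d$:*

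*(a) a two-round message-passing algorithm finds, w.h.p., a contagious set of cost at most $\rho_*-(1-\varepsilon)\delta_d$;*

*(b) a set of cost at most $\rho_*-\varepsilon\delta_d$ chosen from the degrees and labels alone is w.h.p. not contagious.*

*Proof.* We may assume $\varepsilon<1$. For (a), apply Proposition 6 with $\delta=\delta_d$, $\bar u=1$, $\tau(u)=u$, and $\varepsilon/4$ in place of $\varepsilon$.

Suppose that some contagious set has cost at most $\rho_*-(1+\varepsilon)\delta_d$. After adding seeds, we may assume its saving is $\delta=(1+\varepsilon)\delta_d$. Inequality (13) shows first that $X$ is bounded, and then that

$$
dD(\delta)+d\langle\Delta,1\rangle+(X-I)^2\le I^2+o(1). \tag{17}
$$

But $g\ge0$ implies $D((1+\varepsilon)\delta_d)\ge(1+\varepsilon)^2I^2/d$. This contradiction proves the lower bound.

For (b), add seeds without looking at the edges until $\delta=\varepsilon\delta_d$. Suppose the resulting set is contagious. By Lemma 1(c), $h(v;S)=o(1+X)$, so (13) gives $dD(\varepsilon\delta_d)=o(1)$. This contradicts $D(\delta)\asymp\delta^{2+1/m}$. ∎

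Two cases are worth writing out. In both, we suppose that $Q(u)-u$ has a positive maximum attained at a single point.

* If the relative thresholds take finitely many values, then $m=1$ and $D(\delta)=\delta^3/3$ for small $\delta$. Hence
$$\delta_d=(3I^2/d)^{1/3}.$$
* If $Q$ is $C^2$, $0<u_*<1$ and $Q''(u_*)<0$, then $m=2$ and
$$\delta_d\sim\left(\frac{15\,I^2}{16\,d}\sqrt{\frac{|Q''(u_*)|}{2}}\right)^{2/5}.$$

### B. Structure of the optimal seed sets

Put $w^*_j=(\delta_d-g(U_j))_+/I$, and define

$$
S_*=\{i:\ h_i(w^*)>\kappa_i\,z(s_*(U_i))\}.
$$

**Theorem 2.** *Assume (B). For every $\varepsilon>0$ there is $\varepsilon'>0$ such that, for all sufficiently large $d$, w.h.p. every contagious set $S$ of cost at most $\rho_\infty(G)+\varepsilon'\delta_d$ has the following properties.*

*(a) The empirical law of $(\kappa_i,U_i,\mathbf 1_S(i))$ is within Wasserstein distance $\varepsilon$ of the law of $(\kappa,U,\chi_*)$.*

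*(b) If $Q(U)$ has a bounded density, then $S$ and $S_*$ differ in at most $\varepsilon N$ nodes.*

*Proof.* By Theorem 1, it suffices to consider sequences of instances and sets with $d\to\infty$ and saving $\delta=(1+o(1))\delta_d$. We use the notation of Section III C. Since $\omega\delta_d^2=O(1/d)$,

$$
d\,\|b(U)-Iw^*\|^2\le2d\omega(\delta-\delta_d)^2\to0, \tag{18}
$$

where $b(U)$ is the vector with entries $b(U_i)$. In particular $dD(\delta)\to I^2$. Inequality (13), rearranged as in (17), now gives

$$
X\to I,\qquad d\langle\Delta,1\rangle\to0,\qquad h(v;S)\to I^2 .
$$

Lemma 3(c), applied to $v/I$, proves (a).

A bounded density gives $Q(u')-Q(u)\ge\lambda(u'-u)$ for $u'>u$, with some $\lambda\in(0,1]$. Appendix B shows that in this case

$$
\Delta(u,\tau)\ge\lambda\big[f(Q(u)-\rho-\tau)-b(u)\big]^2 . \tag{19}
$$

Hence $d\|v-b(U)\mathbf 1_Y\|^2\to0$. Both $d\|v\|^2$ and $d\|b(U)\|^2$ tend to $I^2$, so $d\|b(U)\mathbf 1_{V\setminus Y}\|^2\to0$. Together with (18), this gives $\sigma(v-Iw^*)\to0$.

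The vector $v-Iw^*$ is sparse, so (8) yields $h(w^*;S)\to I$. Apply Lemma 3(c) to $w^*$. Since $s_*$ is monotone, the boundary of $\{(\kappa,u,h):h>\kappa z(s_*(u))\}$ has limiting probability zero. Therefore the fraction of nodes on which $S$ and $S_*$ disagree tends to zero. ∎

By (a), a node with label $u$ and rescaled degree $\kappa$ is a seed with limiting frequency $1-\Phi(z(s_*(u))\sqrt\kappa)$. Wherever $0<s_*(u)<1/2$, the optimum thus prefers nodes of low degree. Under the hypothesis of (b), any algorithm that achieves nearly the optimal saving must return essentially the set $S_*$.

### C. Deadlines and budgets for equal relative thresholds

Let $Q\equiv\alpha\in(0,1)$. Then $\rho_*=\alpha$, $g(u)=u$, $I=J(\alpha)$ and $\delta_d=(3I^2/d)^{1/3}$. On regular graphs, $I=\varphi(\Phi^{-1}(\alpha))$.

**Theorem 3.** *Let $Q\equiv\alpha\in(0,1)$, and let $\gamma_T$ be as in (1).*

*(a) For each fixed $T\in\{2,3,\dots,\infty\}$,*
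$$\rho_T(G)=\alpha-\big(\gamma_T^{1/3}+o(1)\big)\delta_d .$$

*(b) For each fixed $x>1$, the largest volume of non-seeds that can be activated at cost at most $\alpha-x\delta_d$ is*
$$\big(x-(x^3-1)^{1/3}+o(1)\big)\delta_d .$$

*(c) The supremum of $\rho_T$ over all $d$-regular graphs of girth at least five, with threshold $\alpha d$, is also given by (1).*

*Proof.* (a) The case $T=\infty$ is Theorem 1. For finite $T$, define

$$
r_n=\min_{0=x_0\le\dots\le x_n=1}\ \sum_{t=1}^n(x_t-x_{t-1})(1-x_{t-1})^2 .
$$

These are upper Riemann sums of $(1-x)^2$, so $r_n\ge1/3$. Clearly $r_1=1$. Separating the first step gives
$$
r_{n+1}=\min_{0\le x\le1}\,(1-x+r_nx^3)=1-\tfrac23(3r_n)^{-1/2}.
$$
Thus $\gamma_T=1/(3r_{T-1})$.

For the upper bound, take $\delta=\gamma_T^{1/3}\delta_d$, $\bar u=1$, and a minimizer $(x_t)$ for $r_{T-1}$. Set $\tau(u)=\delta x_{t-1}$ on $[\delta x_{t-1},\delta x_t)$, and $\tau(u)=\delta$ for $u\ge\delta$. Then $\int b^2=r_{T-1}\delta^3=I^2/d$, so Proposition 6 applies. Labels below $\delta x_t$ are active by time $t$, and all nodes are active by time $T$.

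For the lower bound, suppose that a set of cost $\alpha-\delta$, with $\delta=(1+\varepsilon)\gamma_T^{1/3}\delta_d$, activates everything by time $T$. Let $u_0=0$ and $u_1=d^{-1/4}$. Let $A_t$ be the minimum of $u_1$ and the volume of non-seeds active at time $t$. For a node with $a_i<u_1$ that activates at time $t$, take $\tau_i=A_{t-1}$ and $v_i=(\delta-\tau_i)_+$. Put $v_i=0$ for all other nodes. Then $\langle v,y\rangle=\|v\|^2$, so Lemma 4 gives $X\le I+o(1)$. This reads

$$
\sum_{t=1}^T(A_t-A_{t-1})(\delta-A_{t-1})_+^2\le\frac{I^2+o(1)}{d}. \tag{20}
$$

Some $n\le T$ has $A_n-A_{n-1}\ge u_1/T$. By (20), $(\delta-A_{n-1})_+=O(d^{-3/8})=o(\delta)$. Hence $\delta'=\min\{\delta,A_{n-1}\}$ equals $(1-o(1))\delta$. The points $\min\{A_t/\delta',1\}$ with $t<n$ divide $[0,1]$ into at most $T-1$ intervals. So the left side of (20) is at least
$$
r_{T-1}\delta'^3=\big((1+\varepsilon)^3-o(1)\big)I^2/d,
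$$
a contradiction.

(b) Put $\delta=x\delta_d$. Suppose that a non-seed volume $A$ is activated, and let $A'=\min\{A,\delta\}$. Add seeds outside $\{i:a_i<A'\}$ until the cost is $\alpha-\delta$. The activated non-seed volume remains at least $A'$. Apply Lemma 4 to the new set, with $[u_0,u_1]=[0,\delta]$, $\tau_i=a_i$ and $v_i=(\delta-a_i)_+$. It gives

$$
\delta^3-(\delta-A')^3\le(1+o(1))\delta_d^3 .
$$

Since $x>1$, this forces $A'<\delta$. Hence $A=A'$, and the claimed upper bound follows.

Conversely, fix $x'>x$. Use the schedule $\delta=x'\delta_d$, $\tau(u)=u$ and $\bar u=(x'-(x'^3-1)^{1/3})\delta_d$, which satisfies $d\int b^2=I^2$. For small $\varepsilon$, the output of Proposition 6 is within the budget. It activates all labels up to $\bar u$, and only a volume $o(\delta_d)$ of these nodes are seeds. Let $x'$ decrease to $x$.

(c) Give the nodes independent auxiliary labels. On a regular graph of girth at least five, the sets $\{i\}\cup(\partial i\setminus\{j\})$, for $i\in\partial j$, are pairwise disjoint. The expectations in Proposition 6 are therefore exact, and some outcome costs no more than the mean. This gives the upper bound. The lower bound follows from (a), because a random $d$-regular graph has girth at least five with probability bounded away from zero as $N\to\infty$ [17]. ∎

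For the majority rule on random regular graphs, the optimal density is $\tfrac12-(1+o(1))(3/(2\pi d))^{1/3}$. For every $\alpha$, horizons $T=2,3,4$ yield about $69\%$, $82\%$ and $87\%$ of the full saving.

Parts (a) and (b) also locate a discontinuity. At budget $\alpha-x\delta_d$ the whole graph can be activated if $x<1$, while only a volume $O(d^{-1/3})$ of non-seeds can be activated if $x>1$. An abrupt transition of this kind was observed numerically in [1].

### D. Role of the time horizon at fixed degree

The last result needs neither large degree nor Assumption (B).

**Theorem 4.** *For every $K$ there is $C_K$ such that the following holds for each fixed $T\ge2$. Let $G$ be a uniformly random simple graph with prescribed degrees in $\{1,\dots,K\}$. W.h.p., for all thresholds and all seed sets $S$, one can add at most $C_KN/\log T$ seeds so that every node eventually activated by $S$ is active by time $T$.*

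The proof is in Appendix C. It follows that $0\le\rho_T(G)-\rho_\infty(G)\le KC_K/\log T$ w.h.p. Hence the limit $T\to\infty$ of $\mathbb E\rho_T$ commutes with both its upper and its lower limit as $N\to\infty$. This is the exchange of limits conjectured in [10, Sec. II C]. In particular, if the large-size limit exists for each finite $T$, a question we do not address, then it exists for $T=\infty$.

## V. Summary and conclusions

For the large-degree ensembles considered here, optimal seeding reduces to the scalar equation $D(\delta)=I^2/d$. Its left side measures the deficits that any cascade must overcome at the bottleneck. Its right side measures how much help the seeds can extract from the randomness of the graph. Two rounds of message passing attain the resulting saving asymptotically, although the dynamics is not submodular.

Our algorithm is simpler than the reinforced Max-Sum iteration of [1], whose convergence we have not analyzed. The exact optimum at a fixed small degree is also outside the reach of this method. So is the case in which $g$ vanishes on an interval, as it does for the uniformly distributed thresholds of [4]. There the constrained nodes form a positive fraction of the graph, and Lemma 1 no longer applies.

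## Appendix A: Uniform control of the local fields

We prove Lemma 1. Condition on degrees and labels with typical empirical law, and work with a uniform pairing of half-edges. Statements that hold w.h.p. survive conditioning on simplicity. Fix a sparse $w$. Let $F$ be one of the following:

* $\sum_i\psi(\kappa_i,U_i,h_i(w))$, for a fixed 1-Lipschitz function $\psi$;
* $N$ times the expression in (b), for fixed $(R_\ell)$ and $\ell$;
* $Nh(w;S)$, for the set in (c).

*Means.* In the last two cases $\mathbb EF=o(N)$, since the partner of a half-edge is uniform among the other half-edges.

In the first case, the partners of the half-edges at $i$ are within total variation distance $O_d(1/N)$ of independent uniform half-edges. Up to this error, $h_i(w)$ is a sum of $k_i$ independent centered variables bounded by $2d^{-\eta}$. Cauchy–Schwarz gives $\bar w^2\le d^{-\eta}\|w\|^2$, so the variance of the sum is $\kappa_i\sigma(w)^2(1-O(d^{-\eta}))$.

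A sum of independent centered variables bounded by $M$ is within Wasserstein distance $O(M)$ of the Gaussian with the same variance [19]. Hence, uniformly in $w$,
$$
\mathbb EF/N=\mathbb E\,\psi(\kappa,U,\sigma(w)\sqrt\kappa Z)+o(1).
$$

*Concentration.* Give each half-edge $e$ the weight $w_e$ of its node. Reveal the partners of the half-edges in order of decreasing $|w_e|$, skipping those already paired. The completions following two different choices of partner for $e$ correspond bijectively through a switch of two pairs. All four half-edges in the switch were still unpaired, so their weights are at most $|w_e|$ in absolute value. The switch changes $F$ by at most $8|w_e|$, which therefore bounds the martingale increment.

Since $\sum_ew_e^2=L\|w\|^2=O(N)$, Azuma's inequality gives

$$
\mathbb P(|F-\mathbb EF|>\varepsilon N)\le2e^{-c_0\varepsilon^2N},
$$

where $c_0>0$ does not depend on $d$.

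*Union bound.* Round the entries of $w$ towards zero to multiples of $d^{-2}$. This changes $F/N$ and $\sigma(w)$ by $O(1/d)$. The rounded vector, the chain $(R_\ell)$ and the map $\ell$ are specified by choosing $O(d^{-\eta}N)$ nodes and giving each one of $d^{O(1)}$ marks. There are $\exp(O(Nd^{-\eta}\log d))$ such choices. For fixed $\varepsilon$ and large $d$, the union bound tends to zero. This proves (b) and (c).

For (a), finitely many test functions suffice at each accuracy. Use $(|h|-M)_+$ with $M$ large to control the tails. Then use a finite net of 1-Lipschitz functions of $(\kappa,u,h)$, with $h$ truncated to $[-M,M]$. ∎

## Appendix B: Stability of the activation order

We prove (19). Put $y_0=Q(u)-\rho-u\le\delta$, $b=f(y_0)=(y_0)_+$ and $v=f(y_0+u-\tau)$. We may assume $v\ne b$.

Suppose $\tau>u$. Then $v<b=y_0$ and $b-v\le\tau-u$. For $0\le x\le b-v$, put $r=u+x$. We have
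$$
f(Q(u)-\rho-r)=b-x,\qquad f(Q(r)-\rho-r)\ge b-x+\lambda x .
$$

Suppose $\tau<u$. Then $v>b$. For $0\le x\le v-b$, choose $r\in[\tau,u]$ with $Q(u)-\rho-r=b+x$. Since $u-r=b+x-y_0\ge x$, we have
$$
f(Q(u)-\rho-r)=b+x,\qquad f(Q(r)-\rho-r)\le b+x-\lambda x .
$$

In both cases the rest of the integral defining $\Delta$ contributes a nonnegative amount. Therefore $\Delta(u,\tau)\ge2\int_0^{|v-b|}\lambda x\,dx=\lambda(v-b)^2$. ∎

## Appendix C: Accelerating a cascade

We prove Theorem 4. The idea is to cut the activation order into short segments and to fragment each of them, using the sparsity of small sets as Janson and Thomason did [20].

We may assume that $T$ is large in terms of $K$. Put $n=\lfloor\sqrt{T/2}\rfloor$ and $\varepsilon=C/\log n<1$, where $C$ is large in terms of $K$.

In the pairing model, a given set of $j\le2N/n$ nodes spans at least $(1+\varepsilon)j$ edges with probability at most $2^{Kj}(2Kj/N)^{(1+\varepsilon)j}$. To see this, choose one half-edge from each of $\lceil(1+\varepsilon)j\rceil$ internal edges and reveal their partners in turn. Summing over all such sets gives at most

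$$
\sum_{1\le j\le2N/n}\big[e\,2^K(2K)^2(j/N)^\varepsilon\big]^j .
$$

By the choice of $C$, the $j$-th term is at most $2^{-j}$. Each term tends to zero as $N\to\infty$. So w.h.p. no such set exists.

Divide the non-seeds activated by $S$, in order of activation, into $n$ consecutive groups of at most $2N/n$ nodes. Consider the subgraphs induced by the groups. A component with $j$ nodes has at most $(1+\varepsilon)j$ edges, so deleting at most $\varepsilon j+1$ nodes makes it acyclic. At most $\varepsilon N$ components have $1/\varepsilon$ or more nodes, and only $o(N)$ smaller ones contain a cycle. Deleting $2\varepsilon N+o(N)$ nodes thus turns every group into a forest.

Root each tree, and delete the smallest residue class of depths modulo $n$. This removes at most $N/n$ further nodes. No group now contains a path with more than $2n$ nodes. Make all deleted nodes seeds. Their number is $O_K(N/\log T)$.

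Suppose that all earlier groups are active at time $t_0$. A node of the current group that is inactive at time $t_0+t$, with $t\ge1$, has a neighbor earlier in the same group that is inactive at time $t_0+t-1$. It is therefore the end of a path of $t+1$ non-seeds within the group. Hence each group activates within $2n$ further steps, and the total time is at most $2n^2\le T$. ∎
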